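# Exact constants in the Bayes-optimal scaling laws of extensive-width networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Bayes-optimal error for learning a one-hidden-layer teacher with $k\le d$ orthonormal features and a hierarchical readout from $n\gg d$ noisy samples. Nguyen and Barbier predicted this error by a cavity heuristic, for activations with vanishing second Hermite coefficient $\mu_2$. We prove a variational formula that gives the error to relative precision, even when the error tends to zero. It confirms their equations when $o(d)$ features are effectively involved. For power-law readouts, it gives the exact constant and the overlap profile throughout the feature-learning regime, without the restriction $\mu_2=0$, so ReLU is covered. When a number of features proportional to $d$ is learned, the predicted equations need a correction. In the refinement regime we prove that the error is asymptotic to $\Delta(kd-k(k+1)/2)/n$, where $\Delta$ is the noise variance, whereas the equations give $\Delta kd/n$. We also find the order of the error, with no logarithmic loss, for every readout and sample size.

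## 1 Introduction

A common explanation of neural scaling laws [9] is that a target consists of features of unequal strength, and that more data brings weaker features within reach [10, 11]. Nguyen and Barbier [1] made this picture quantitative for a teacher of width $k\asymp d$ with readout $v$. Their main result, Result 1, asserts that the Bayes-optimal error is asymptotic to the solution $\varepsilon$ of
$$
q_i=m_\sigma\Big(\frac{nv_i^2/d}{\Delta+\varepsilon}\Big),\qquad \varepsilon=\sum_{i=1}^k v_i^2\big(g(1)-g(q_i)\big).\tag{1}
$$
Here $q_i$ is the overlap of feature $i$, and $g,m_\sigma$ are defined in Section 2. For $v_i\propto i^{-\beta}$ with $\beta>1/2$, they deduce the rate $n^{1/(2\beta)-1}$, followed at larger $n$ by $n^{-1}$.

Their derivation is heuristic and assumes $\mu_2=0$. They list both points as open problems. We therefore ask:

**Q1.** *When does (1) give the true error, including its leading constant?*

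**Q2.** *What are the scaling laws and their constants when $\mu_2\ne0$?*

For hierarchical readouts the error vanishes and the features live on many scales. A formula for the mutual information with remainder $o(n)$ then says nothing about the constant. We work instead at precision $o(n\times\text{error})$.

**Paper organization.** Section 2 states the theorems and Section 3 compares them with (1). Section 4 derives them from five propositions, which are proved in the appendices. Section 5 lists what remains open.

### 1.1 Problem setup

**Notations.** Limits are taken as $d\to\infty$, and $k,n,v$ may depend on $d$. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ is bounded above and below. Constants $c,C$ may change from line to line, but do not depend on $d,k,n,v$. The norm $\|\cdot\|$ of a function is its Gaussian $L^2$ norm.

**Teacher and dataset.** The dataset $\mathcal D_n$ consists of $n$ independent pairs
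$$
x\sim\mathcal N(0,I_d),\qquad y=f_W(x)+\sqrt\Delta\,z,\qquad f_W(x)=\sum_{i=1}^k v_i\,\sigma(w_i\cdot x),
$$
with $z\sim\mathcal N(0,1)$. Only $W$ is unknown. The Bayes-optimal error is
$$\varepsilon_n=\mathbb E\big\|f_W-\mathbb E[f_W\mid\mathcal D_n]\big\|^2 .$$

*(H1) Size and noise.* $1\le k\le d$, and $\Delta>0$ is fixed.

*(H2) Readout.* $v_1\ge\dots\ge v_k\ge0$ and $\sum_i v_i^2=1$. We put $V=\operatorname{diag}(v)$.

*(H3) Weights.* As in [1], $W$ is uniform among $k\times d$ matrices with orthonormal rows $w_i$.

*(H4) Activation.* Write $\sigma=\sum_\ell\mu_\ell\mathrm{He}_\ell/\ell!$ and $c_\ell=\mu_\ell^2/\ell!$. We assume $\sum_\ell\ell c_\ell<\infty$, that is, $\sigma$ has a square-integrable weak derivative. We also assume $c_\ell>0$ for some $\ell\ge3$. After subtracting a known constant, $\mu_0=0$.

### 1.2 Contributions

**Order of the error (Theorem 1).** The error decomposition and the exponents of [1, Result 1.2–1.3] hold for every activation satisfying (H4), uniformly in $k,n,v$.

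**A sharp variational formula (answers Q1; Theorem 2).** We characterize the error and the overlaps by a potential that accounts for the orthogonality of the features. Its minimizers are described by (1) when the effective width is $o(d)$.

**Exact scaling laws (answers Q2; Theorem 3).** We find the leading constants in both scaling regimes for all activations in (H4). The second constant disproves (1) as a general statement under the hypotheses of [1].

### 1.3 Additional related works

**Scaling laws.** The closest rigorous result is that of Defilippis, Krzakala, Loureiro and Maillard [3]. They obtain the same exponents, up to constants, for a weighted error on the weights. Their links are even with $\mu_2\neq0$, and they send $d\to\infty$ at fixed $k$ and $n/d$ before letting these grow. The high-noise single-index problem is studied in [4], and scaling laws for quadratic networks in [5].

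**Bayes-optimal learning.** Exact formulas are proved at fixed width in [7, 8]. At extensive width and $n\asymp d^2$, [6] treats the quadratic activation and [2] gives replica predictions for dense readouts. These formulas concern errors of order one.

**Methods.** We use Guerra's interpolation [12], adaptive interpolation and overlap concentration [13], and information increments as in [14]. The use of convexity for tensors of arbitrary order is inspired by [15]. Matrix overlaps are reduced to their eigenvalues in [16, 17]. Conditioning on a low-entropy statistic, combined with a transport inequality, follows the spirit of [19]. Lemma 9(a) is related to the perturbation bounds of [18].

## 2 Main results

Following [1], define
$$
g(x)=\sum_{\ell\ge2}c_\ell x^\ell,\qquad m_\sigma(\lambda)\in\arg\max_{q\in[0,1)}\{\lambda g(q)+q+\ln(1-q)\},\qquad \lambda_\sigma=\inf_{0<q<1}\frac{-q-\ln(1-q)}{g(q)} .
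$$
Since $g$ is strictly increasing on $[0,1]$, every choice of $m_\sigma$ is nondecreasing. Hence the maximizer is unique for all but countably many $\lambda$. It is zero below $\lambda_\sigma\in(0,\infty)$ and positive above it.

The natural scales of the error and of the effective width are
$$
\mathsf e(s)=\sum_i\min(v_i^2,d/s),\qquad \mathsf e=\mathsf e(n),\qquad \kappa=\frac{n\mathsf e}{d}=\sum_i\min(a_i,1),\qquad a_i=\frac{nv_i^2}{d}.
$$

**Theorem 1 (order of the error).** *There are $c,C,d_0>0$, depending only on $\sigma$ and $\Delta$, such that for $d\ge d_0$ and all $k,v$ and $n\ge1$,*
$$c\,\mathsf e(n)\le\varepsilon_n\le C\,\mathsf e(n).$$

For $r\in[0,\infty)^k$, let $\mathrm{Lin}(r)$ be the observation $(\sqrt{dr_i}\,w_i+z_i)_{i\le k}$, with independent standard Gaussian vectors $z_i$. Put
$$
\Psi(r)=\tfrac2d I(W;\mathrm{Lin}(r)),\qquad \omega_i(r)=\mathbb E\big|\mathbb E[w_i\mid \mathrm{Lin}(r)]\big|^2=1-\partial_i\Psi(r).
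$$
These functions do not involve $\sigma,v,n$ or $\Delta$. For $q\in[0,1]^k$, set
$$
\mathcal E(q)=\sum_iv_i^2\big(g(1)-g(q_i)\big),\qquad S(q)=\sup_{r\ge0}\{\Psi(r)-r\cdot(1-q)\},
$$
$$
\Phi_n(q)=\frac nd\ln\Big(1+\frac{\mathcal E(q)}\Delta\Big)+S(q).
$$
Define $\Phi_n^0$ in the same way, with $S_0(q)=-\sum_i[q_i+\ln(1-q_i)]$ in place of $S$. Up to sign and an additive constant, $\Phi_n^0$ is the potential conjectured in [1].

**A note on overlaps.** Let $W'$ be a posterior sample. For equal readouts, exchangeability gives $\mathbb E(w_i\cdot w_i')^2\le1/k$, however large $n$ is. The labels of the features must therefore be fixed in some way. We use a weak side observation, as is customary, and set $q_i^\eta=\mathbb E[w_i\cdot w_i']$ for the posterior given $\mathcal D_n$ and $\mathrm{Lin}(\eta a)$. The statements about $\varepsilon_n$ involve no side observation.

Call a minimizer $q^*$ *stable* if every sequence $q$ with $\Phi_n(q)\le\Phi_n(q^*)+o(\kappa)$ satisfies $\sum_iv_i^2|q_i-q_i^*|=o(\mathsf e)$.

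**Theorem 2 (variational formula).** *Let $n\gg d$ and $\kappa\to\infty$. Assume one of the following:*

- *(A) $\mu_2=0$ and $\kappa\gg\ln d$;*
- *(B) there are integers $K\le k$ with $K^2=o(\kappa d)$ and $\sum_{i>K}v_i^2=o(\mathsf e)$.*

*Let $\varepsilon_m^*$ be the value of $\mathcal E$ at any minimizer of $\Phi_m$.*

1. ***Information.*** $\frac2dI(W;\mathcal D_n)=\min\Phi_n+o(\kappa)$.
2. ***Error.*** *For every fixed $\delta\in(0,1)$,*
$$(1-o(1))\,\varepsilon^*_{(1+\delta)n}\le\varepsilon_n\le(1+o(1))\,\varepsilon^*_{(1-\delta)n}.$$
3. ***Overlaps.*** *If $q^*$ is a stable minimizer of $\Phi_n$, then*
$$\lim_{\eta\downarrow0}\limsup_{d\to\infty}\ \frac1{\varepsilon_n}\sum_iv_i^2|q_i^\eta-q_i^*|=0.\tag{2}$$
4. ***Fixed-point equations.*** *Every minimizer of $\Phi_n$ solves*
$$q=\omega(r),\qquad r_i=\frac{nv_i^2/d}{\Delta+\mathcal E(q)}\,g'(q_i).\tag{3}$$
*If $\kappa=o(d)$, items 2 and 3 also hold with $\Phi^0$ in place of $\Phi$. Every minimizer of $\Phi_n^0$ solves (1).*

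Condition (B) implies $\kappa=o(d)$, because $\kappa\le K+o(\kappa)$. The parameter $\delta$ in item 2 allows for jumps of the learning curve.

**Theorem 3 (exact scaling laws).** *Assume only (H1)–(H4).*

1. ***Feature learning.*** *Let $v_i\propto i^{-\beta}$ with fixed $\beta>1/2$, and let $d\ll n\ll k^{2\beta}d$. With $\zeta$ the Riemann zeta function, put*
$$k_c=\Big(\frac{n}{\lambda_\sigma\,\zeta(2\beta)\,\Delta\, d}\Big)^{1/(2\beta)},\qquad \lambda(x)=\lambda_\sigma x^{-2\beta}.$$
*Then*
$$\varepsilon_n\sim\frac{\Delta k_cd}{n}\int_0^\infty\lambda(x)\big[g(1)-g(m_\sigma(\lambda(x)))\big]\,dx,$$
*and (2) holds with $m_\sigma(\lambda(i/k_c))$ in place of $q_i^*$.*
2. ***Refinement.*** *For any $k\le d$ and any readout with $nv_k^2\gg d$,*
$$\varepsilon_n\sim\frac{\Delta p}{n},\qquad p=kd-\frac{k(k+1)}2 .$$

## 3 Discussion

**Decomposition of the error.** Theorem 1 charges order $d/n$ to each feature with $v_i^2\gtrsim d/n$, and order $v_i^2$ to each other feature. This is the decomposition of [1, Result 1.2], now also for $\mu_2\ne0$.

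**Range of the sharp formula.** Take the main setting of [1]: $\mu_2=0$, $k\asymp d$, and a power law with $\beta>1/2$. Condition (B) holds for $d\ll n\le d^2$, and (A) holds for $n\ge d^2$. Theorem 2 thus covers every $n\gg d$, including the crossover $n\asymp k^{2\beta}d$. The constant in Theorem 3.1 was predicted in [1] for $n\asymp d^2$ and $\mu_2=0$.

**Where (1) fails.** As $\lambda\to\infty$, the maximizer $q=m_\sigma(\lambda)$ tends to one and satisfies $q/(1-q)=\lambda g'(q)$. Hence $\lambda(g(1)-g(q))\to1$. When $nv_k^2\gg d$, every solution of (1) therefore satisfies $\varepsilon\sim\Delta kd/n$. If $k/d\to\gamma$, Theorem 3.2 gives
$$\varepsilon_n/\varepsilon\longrightarrow1-\gamma/2 .$$
The reason is that (1) estimates each feature in $d$ free dimensions, while orthonormality removes $k(k+1)/2$ parameters. Equations (3) take this into account.

**ReLU.** Here $g'(q)=\arcsin(q)/(2\pi)$. We have $\arcsin q<q/(1-q)$ on $(0,1)$, with equality to first order at zero. Thus $\lambda_\sigma=2\pi$, and zero is the only maximizer at this value. The overlap profile vanishes continuously at
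$$k_c=\big(n/(2\pi\zeta(2\beta)\Delta d)\big)^{1/(2\beta)},$$
in contrast with the jump that occurs when $\mu_2=0$.

## 4 Derivation of the main results

An *experiment* $\mathcal G$ is a collection of observations that are independent given $W$. We abbreviate $I(\mathcal G)=I(W;\mathcal G)$ and $I(\mathcal G'|\mathcal G)=I(W;\mathcal G'|\mathcal G)$. The latter decreases when $\mathcal G$ is enlarged.

A *replica* $W'$ is a posterior sample. We write
$$Q=WW'^\top,\qquad u=f_W-f_{W'},\qquad \varepsilon(\mathcal G)=\operatorname{mmse}(f_W|\mathcal G)=\tfrac12\mathbb E\|u\|^2 .$$
Let $\mathrm{WN}_t$ be the observation $\sqrt t f_W+Z$, where $Z$ is white noise on Gaussian $L^2$. Let $\mathrm{Side}_s$ be the observation $\sqrt sVW+Z$, with $Z$ a standard Gaussian matrix.

We use three standard facts about a bounded signal $F(W)$.

- **(F1)** [20] The derivative of $I(\sqrt tF+Z|\mathcal G)$ in $t$ is $\frac12\operatorname{mmse}(F|\mathcal G,\sqrt tF+Z)$, which is nonincreasing. For $F\in\mathbb R^d$, this information is at most $\frac d2\ln(1+t\operatorname{mmse}(F|\mathcal G)/d)$. Likewise, a fresh sample adds at most $\frac12\ln(1+\varepsilon(\mathcal G)/\Delta)$. Signal-to-noise ratios (SNRs) of independent observations of the same signal add.
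- **(F2)** [21] In finite dimension, $I(A^{1/2}F+Z)$ is concave in the positive semidefinite matrix $A$.
- **(F3)** Suppose $\mathcal G$ contains $Y=F(W)+Z$, and put $Z'=Y-F(W')$. By Bayes' rule, $(W,Z)$ and $(W',Z')$ are exchangeable. Thus $F(W')-F(W)=Z-Z'$ is a difference of two dependent standard Gaussians.

**Proposition 4 (a priori bounds).** *For all $n\ge1$, $s,t>0$ and experiments $\mathcal G$,*
$$\varepsilon_n\le C\mathsf e(n),\qquad \varepsilon(\mathrm{WN}_t)\le C\mathsf e(t),$$
$$I(\mathrm{Side}_s|\mathcal G)\le\kappa\ln(2k)+Cs\big(\varepsilon(\mathcal G)+\mathsf e(n)\big).\tag{4}$$

We will often use the following consequence.

> **(P)** If $\mathcal G$ contains $\mathcal D_m$ or $\mathrm{WN}_m$ with $m\asymp n$, then adding $\mathrm{WN}_{O(\eta n)}$ and $\mathrm{Side}_{O(\eta n)}$ increases its information by at most $(C\eta+o(1))\kappa d$.

In the next four propositions $n\gg d$, so $\kappa\ge1$. We let $0\le h_i\le Ca_i$ and $J(t)=I(\mathrm{WN}_t,\mathrm{Lin}(h))$. Define
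$$
\Lambda(\vartheta)=\tfrac12(\vartheta\Delta-1-\ln\vartheta\Delta),\qquad \Theta=\big[(\Delta+\|\sigma\|^2)^{-1},\,\Delta^{-1}\big].
$$
The function $\Lambda$ is convex, and
$$\tfrac12\ln(1+\varepsilon/\Delta)\le\Lambda(\vartheta)+\vartheta\varepsilon/2,\quad\text{with equality at }\vartheta=1/(\Delta+\varepsilon).\tag{5}$$

**Proposition 5 (samples and white noise).**

*(a)* $I(\mathcal D_n,\mathrm{Lin}(h))=\min_{\vartheta\in\Theta}\{J(n\vartheta)+n\Lambda(\vartheta)\}+o(\kappa d)$.

*(b) For fixed $\delta\in(0,\frac12]$, uniformly in $m\le(1-\delta)n$,*
$$I(\mathcal D_{m+1})-I(\mathcal D_m)\ge\tfrac12\ln(1+\varepsilon_n/\Delta)-o(\mathsf e).$$

**Proposition 6 (white-noise formula).** *Under the hypotheses of Theorem 2, for $t\asymp n$,*
$$J(t)=\mathcal J(t)+o(\kappa d),\qquad \mathcal J(t):=\tfrac d2\min_q\big\{S(q)+h\cdot(1-q)+\tfrac td\,\mathcal E(q)\big\}.$$

**Proposition 7 (decoupling).** *If $\kappa=o(d)$, there is a number $C_d$, independent of $h$ and of $m\in[n/C,Cn]$, such that*
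$$\min_q\{\Phi_m(q)+h\cdot(1-q)\}=\min_q\{\Phi^0_m(q)+h\cdot(1-q)\}-C_d+o(\kappa).$$

**Proposition 8 (refinement).** *If $nv_k^2\gg d$ and $h=0$, then $J(t)-J(n)=\frac p2\ln(t/n)+o(kd)$ for $t\asymp n$.*

**Proof of Theorem 2.** For $m\asymp n$ we have $\mathsf e(m)\asymp\mathsf e$, so the hypotheses also hold at $m$. Propositions 5(a) and 6, together with (5), give
$$
\tfrac2dI(\mathcal D_m,\mathrm{Lin}(h))=\min_q\{\Phi_m(q)+h\cdot(1-q)\}+o(\kappa).\tag{6}
$$
This proves item 1.

*Error.* For $m<m'$, testing each potential at the minimizer of the other gives
$$
\ln(1+\varepsilon^*_{m'}/\Delta)\le\frac{d\,(\min\Phi_{m'}-\min\Phi_m)}{m'-m}\le\ln(1+\varepsilon^*_m/\Delta).
$$
On $[n,(1+\delta)n]$, each information increment is at most $\frac12\ln(1+\varepsilon_n/\Delta)$. By (6), $\varepsilon^*_{(1+\delta)n}\le\varepsilon_n+o(\mathsf e)$. On $[(1-\delta)n,(1-\delta/2)n]$, Proposition 5(b) gives in the same way $\varepsilon_n\le\varepsilon^*_{(1-\delta)n}+o(\mathsf e)$. Item 2 follows from Theorem 1. Applying the first bound at $\lfloor n/2\rfloor$ also shows $\varepsilon_n^*=O(\mathsf e)$.

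*Overlaps.* Let $\xi_i=\operatorname{sign}(q_i^\eta-q_i^*)$, $h=\eta a$ and $h_i'=\eta(1+\xi_i)a_i$. Let $q'$ attain the minimum in (6) at $(n,h')$. The left side of (6) is concave in $h$, with gradient $1-q^\eta$ at $\eta a$. Comparing $h$ with $h'$ gives
$$\sum_i\xi_ia_i(q_i^\eta-q_i')\le o(\kappa).$$
Therefore
$$\sum_ia_i|q_i^\eta-q_i^*|\le\sum_ia_i|q_i'-q_i^*|+o(\kappa).$$
By convexity of $g$,
$$\mathcal E(q)\ge g(1)\sum_iv_i^2(1-q_i).\tag{7}$$
Hence $\Phi_n(q')\le\Phi_n(q^*)+h'\cdot(1-q^*)\le\Phi_n(q^*)+C\eta\kappa$. Stability and a diagonal argument in $\eta$ give (2).

*Fixed points.* The first term of $\Phi_n$ is concave in $q$. A minimizer $q$ therefore also minimizes $\tilde q\mapsto S(\tilde q)+r\cdot(1-\tilde q)$, where $r$ is given by (3). The minimum of this function is $\Psi(r)$, attained at $\omega(r)$. So $r$ attains the supremum defining $S(q)$. The first-order conditions give $q_i=\omega_i(r)$ if $r_i>0$, and $q_i\le\omega_i(r)$ if $r_i=0$. In the latter case $\omega_i(r)=0$ by sign symmetry. This proves (3).

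For $\Phi^0_n$, linearizing only the logarithm separates the coordinates and gives (1). Finally, the proofs of items 2 and 3 use only differences of (6). By Proposition 7 they apply to $\Phi^0$ when $\kappa=o(d)$. ∎

**Proof of Theorem 3.1.** Here $\kappa\asymp k_c$, $1\ll\kappa\ll k$ and $\mathsf e\to0$. Condition (B) holds with $K=\min(k,\lceil\kappa^{3/4}d^{1/4}\rceil)$. Put
$$\lambda_i=\lambda(i/k_c),\qquad j(\lambda,x)=\lambda(g(1)-g(x))-x-\ln(1-x),$$
so that $\lambda_i\sim a_i/\Delta$ uniformly in $i$. Comparing $x$ with $(1+x)/2$ shows
$$\lambda(1-x)\le C\big(1+j(\lambda,x)-\min j(\lambda,\cdot)\big).\tag{8}$$

Testing $q_i=a_i/(1+a_i)$ gives $\min\Phi_n^0\le C\sum_i\ln(1+a_i)=O(\kappa)$. Suppose $\Phi^0_n(q)\le\min\Phi_n^0+o(\kappa)$. Then $\mathcal E(q)=O(\mathsf e)$, so
$$\Phi_n^0(q)=\sum_ij(\lambda_i,q_i)+o(\kappa).$$
By (8), the same expansion holds at $(m_\sigma(\lambda_i))_i$. Thus the gaps $j(\lambda_i,q_i)-\min j(\lambda_i,\cdot)$ sum to $o(\kappa)$.

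We claim that $\sum_i\lambda_i|q_i-m_\sigma(\lambda_i)|=o(\kappa)$. Fix a large $B$.

- The indices $i\le k_c/B$ contribute $O(\kappa/B)+o(\kappa)$, by (8).
- The indices $i\ge Bk_c$ contribute $O(B^{1-2\beta}\kappa)$.
- In between, the gaps tend to zero in measure as functions of $i/k_c$. The minimizer of $j(\lambda,\cdot)$ is unique for almost every $\lambda$, so bounded convergence gives a contribution $o(\kappa)$.

Letting $B\to\infty$ proves the claim. It implies stability, and also
$$
\varepsilon_n^*=\frac{\Delta d}{n}\sum_i\lambda_i\big[g(1)-g(m_\sigma(\lambda_i))\big]+o(\mathsf e).
$$
The summand is at most $C\min(1,\lambda_i)$, so the Riemann sums converge to the stated integral. Apply Theorem 2 with $\Phi^0$ and let $\delta\to0$. ∎

**Proof of Theorem 3.2.** Now $\kappa=k$, $p\asymp kd$ and $\mathsf e=kd/n\to0$. On $\Theta$ we have $\Lambda(\vartheta)\ge c(\vartheta\Delta-1)^2$. Propositions 5(a) and 8 therefore give, for $m\asymp n$,
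$$I(\mathcal D_m)-I(\mathcal D_n)=\tfrac p2\ln(m/n)+o(p).$$
Bound the increments on $[n,(1+\delta)n]$ by (F1), and those on $[(1-2\delta)n,(1-\delta)n]$ by Proposition 5(b). We obtain
$$
p\ln(1+\delta)-o(p)\le\frac{\delta n\varepsilon_n}{\Delta}\le p\ln\frac{1-\delta}{1-2\delta}+o(p).
$$
Let $\delta\to0$. ∎

## 5 Conclusion and limitations

For power-law readouts, the equations of [1] give the exact error throughout the feature-learning regime, also when $\mu_2\ne0$. In the refinement regime they overestimate it by the factor $(1-\gamma/2)^{-1}$.

Several questions remain. When $\mu_2\ne0$ and neither (B) nor $nv_k^2\gg d$ holds, we obtain only the order of the error. When $\kappa\asymp d$, the entropy $S$ is defined by a linear Gaussian channel and is not evaluated in closed form. Our overlap statement is a weighted average, so it does not resolve individual steps of the staircase in [1]. We do not treat vanishing noise, efficient algorithms or deeper networks.

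## Appendix A. Hermite expansion and geometry of the teacher class

For a $k\times k$ matrix $X$ with $\|X\|_{\rm op}\le1$, put
$$D_\ell(X)=1-\sum_{i,j}v_iv_jX_{ij}^\ell,\qquad b(X)=\sum_iv_i^2(1-X_{ii}).$$
Mehler's formula gives $\frac12\|u\|^2=\sum_{\ell\ge1}c_\ell D_\ell(Q)$. Also $b(Q)=\frac12\|V(W-W')\|_F^2$.

The rows and columns of $X$ have norm at most one, and $2v_iv_j\le v_i^2+v_j^2$. Hence
$$
\sum_{i\ne j}v_i^2X_{ij}^2\le2b(X),\qquad\sum_{i\ne j}v_j^2X_{ij}^2\le2b(X),\qquad0\le D_\ell(X)\le(\ell+2)b(X)\quad(\ell\ge2).\tag{9}
$$

**Lemma 9.** *Let $W,W'$ be any two matrices with orthonormal rows, and put $\rho_i=\max_j|Q_{ij}|$.*

*(a)* $\|u\|^2\ge c\sum_iv_i^2(1-\rho_i)$.

*(b)* $\mathbb E_x[u^2\mathbf 1\{|u|>A\|u\|\}]\le\tau(A)\|u\|^2$, *where $\tau$ depends only on $\sigma$ and $\tau(A)\to0$ as $A\to\infty$.*

*Proof.* Choose $\ell_0\ge3$ with $c_{\ell_0}>0$, odd if possible. By Cauchy–Schwarz,
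$$
\sum_{ij}v_iv_j|Q_{ij}|^{\ell_0}\le\Big(\sum_{ij}v_i^2Q_{ij}^4\Big)^{1/2}\Big(\sum_{ij}v_j^2Q_{ij}^2\Big)^{1/2}\le\Big(\sum_iv_i^2\rho_i^2\Big)^{1/2}.
$$
So $D_{\ell_0}\ge\frac12\sum_iv_i^2(1-\rho_i)$, which proves (a).

For (b), write
$$D_\ell=D_2+\sum_{ij}v_iv_jQ_{ij}^2(1-Q_{ij}^{\ell-2}).$$
If $\ell\ge2$ and $c_\ell>0$, our choice of parity gives $1-x^{\ell-2}\le2\ell(1-x^{\ell_0-2})$ on $[-1,1]$. Thus $D_\ell\le2\ell D_{\ell_0}$. The part of $u$ of degree above $N$ therefore has squared norm at most $C\|u\|^2\sum_{\ell>N}\ell c_\ell$. The remaining part has $L^4$ norm at most $3^{N/2}\|u\|$, by hypercontractivity [24]. Hölder's and Chebyshev's inequalities show that we may take
$$\sqrt{\tau(A)}=\inf_{N\ge1}\Big\{C\Big(\sum_{\ell>N}\ell c_\ell\Big)^{1/2}+3^{N/2}A^{-1/2}\Big\}.\qquad∎$$

## Appendix B. The linear channel

**Lemma 10.** *Put $r_j=0$ for $k<j\le d$. If $r_i>0$, then*
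$$\frac{\theta_i}{\theta_i+r_i}\le1-\omega_i(r)\le\frac1{1+r_i},\qquad \theta_i=\frac1d\sum_{j\le d,\ j\ne i}\frac{r_i}{r_i+r_j}.$$

*Proof.* The upper bound is the error of the best linear estimator.

Let $M$ be the posterior mean, with rows $m_i$. Equivariance under $O(d)$ gives $\mathbb E[M|W]=BW$ for a deterministic matrix $B$. Symmetry under sign changes of the rows makes $B$ diagonal. Thus $\mathbb E[m_i|W]=\omega_iw_i$.

Complete the rows of $W$ to an orthonormal basis. Rotation in the plane $(w_i,w_j)$ is a one-parameter model with Fisher information $d(r_i+r_j)$. The Cramér–Rao inequality gives $\mathbb E(m_i\cdot w_j)^2\ge\omega_i^2/(d(r_i+r_j))$. Also $\mathbb E(m_i\cdot w_i)^2\ge\omega_i^2$. Summing over the basis yields
$$\omega_i=\mathbb E|m_i|^2\ge\omega_i^2(1+\theta_i/r_i).\qquad∎$$

**Proof of Proposition 7.** Let $T(q)=\frac md\ln(1+\mathcal E(q)/\Delta)+h\cdot(1-q)$. For a constant $A\ge1$,
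$$ca_ig'(q_i)\le-\partial_iT\le Aa_i .$$
On the box $0\le r\le Aa$ we have
$$1-\theta_i\le\frac{1+A\kappa/\min(1,r_i)}{d}.$$
This is $o(1)$ if $r_i\ge\sqrt{\kappa/d}$. For smaller $r_i$, monotonicity of $\omega_i$ in $r_i$ gives $\omega_i=o(1)$. So $H(r)=\sum_i\ln(1+r_i)-\Psi(r)$ satisfies, uniformly on the box,
$$0\le\partial_iH\le o(1)/(1+r_i).\tag{10}$$
Put $C_d=H(Aa)$.

*Lower bound.* Given $q$, let $\tilde q_i=\min(q_i,Aa_i/(1+Aa_i))$ and $r_i=\tilde q_i/(1-\tilde q_i)$. Then
$$S(q)\ge S_0(\tilde q)-H(r)+r\cdot(q-\tilde q)\ge S_0(\tilde q)-C_d+T(\tilde q)-T(q).$$

*Upper bound.* Let $q$ minimize $T+S_0$, and put $r_i=q_i/(1-q_i)$. Stationarity gives $r\le Aa$. Comparing $q_i$ with $(1+q_i)/2$ gives $a_i(1-q_i)\le C$. Hence
$$\sum_i\ln\frac{1+Aa_i}{1+r_i}=O(\kappa),$$
and (10) yields $H(r)=C_d-o(\kappa)$. By Lemma 10, $\omega(r)\ge q$, so $T(\omega(r))\le T(q)$. Using (10) once more,
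$$S(\omega(r))=\Psi(r)-r\cdot\nabla\Psi(r)=S_0(q)-H(r)+r\cdot\nabla H(r)=S_0(q)-C_d+o(\kappa).\qquad∎$$

## Appendix C. Proofs of Proposition 4 and Theorem 1

Given $\mathrm{Side}_s$, Lemma 10 yields $\mathbb Eb(Q)=\operatorname{mmse}(VW)\le\mathsf e(s)$. By sign symmetry $\mathbb EQ$ is diagonal, so $\mathbb ED_1(Q)=\mathbb Eb(Q)$. With (9), this gives
$$\operatorname{mmse}(W^\top v|\mathrm{Side}_s)\le\mathsf e(s),\qquad\varepsilon(\mathrm{Side}_s)\le C\mathsf e(s).\tag{11}$$
Note that $s\,\mathsf e(s)$ is nondecreasing.

**Proof of (4).** Draw a replica $W'$ given $\mathcal G$. Conditioning on it does not change $I(\mathrm{Side}_s|\mathcal G)$. At most $\kappa$ indices have $a_i\ge1$. For each of them, reveal an index $j$ attaining $\rho_i$ and the sign of $Q_{ij}$. This message has entropy at most $\kappa\ln(2k)$.

Estimate these rows by $\pm w_j'$, and the other rows by zero. By Lemma 9(a), the mean squared error on $VW$ is at most $C\varepsilon(\mathcal G)+\mathsf e(n)$. The chain rule and (F1) give (4).

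**Upper bounds.** Relative entropy dominates squared Hellinger distance. The triangle inequality for that distance gives, for a fresh sample,
$$I(W;y|x,\mathcal G)\ge\tfrac12\mathbb E\big[1-\exp(-u(x)^2/8\Delta)\big]\ge c\,\varepsilon(\mathcal G).$$
The last step uses Lemma 9(b) and $\|u\|\le C$.

Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $0<\eta<1$. The preceding bound, (11), (F1) and (4) give respectively
$$
\begin{aligned}
cn\varepsilon_n&\le I(\mathcal D_n)-I(\mathcal D_m),\\
I(\mathcal D_n)&\le I(\mathrm{Side}_n)+Cn\mathsf e(n),\\
I(\mathrm{Side}_n)&\le I(\mathrm{Side}_{\eta n})+n\mathsf e(n)\ln(1/\eta),\\
I(\mathrm{Side}_{\eta n})&\le I(\mathcal D_m)+Cn\mathsf e(n)+C\eta n\varepsilon_m .
\end{aligned}
$$
For small fixed $\eta$, their sum yields $n\varepsilon_n\le Cn\mathsf e(n)+\frac12m\varepsilon_m$. Since $\mathsf e(1)=1$, induction proves $\varepsilon_n\le C\mathsf e(n)$.

For $\mathrm{WN}_t$, use the same recursion between $t$ and $t/2$. Its first line follows from (F1), and the case $t\le1$ is trivial.

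**Lower bound.** Let $r_i(s)=16+sv_i^2/d$. For $i\le(k+1)/2$ we have $\theta_i\ge(d-i)/(2d)\ge1/8$. These indices carry at least half of $\mathsf e(s)$. By Lemma 10,
$$\sum_iv_i^2\big(1-\omega_i(r(s))\big)\ge c\,\mathsf e(s).$$
Take replicas given $(\mathcal D_n,\mathrm{Lin}(r(n)))$. Integrating over $s\in[n,An]$, and then using the chain rule, we get
$$
cn\mathsf e\ln A\le I\big(\mathrm{Side}_{(A-1)n}\,|\,\mathrm{Lin}(r(n))\big)\le Cn\mathsf e+\tfrac{An}2\,\mathbb Eb(Q).
$$
A large constant $A$ gives $\mathbb Eb(Q)\ge c'\mathsf e$.

If $Q_{ii}\ge2^{-1/2}$, then $\rho_i=Q_{ii}$. Otherwise, (F3) gives
$$|z_i-z_i'|^2=2dr_i(1-Q_{ii})>9d,$$
an event of exponentially small probability. These events contribute $o(1)\sum_iv_i^2/r_i=o(\mathsf e)$ to $\mathbb Eb(Q)$, uniformly in $k,n,v$. Lemma 9(a) now gives $\varepsilon_n\ge\varepsilon(\mathcal D_n,\mathrm{Lin}(r(n)))\ge c\,\mathsf e$. ∎

## Appendix D. From samples to white noise

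Fix $\eta\in(0,1)$. Write $I(m,t)$ and $\varepsilon(m,t)$ for the information and the error of
$$\mathcal G=(\mathcal D_m,\mathrm{WN}_t,\mathrm{Side}_{\eta n},\mathrm{Lin}(h)).$$
Define
$$\Gamma(m,t)=\tfrac12\ln(1+\varepsilon(m,t)/\Delta)-\big[I(m+1,t)-I(m,t)\big]\ge0.$$

**Lemma 11.** *Uniformly in $m\le Cn$, we have $\int_{\eta n}^{Cn}\Gamma(m,t)\,dt=o(\kappa d)$.*

*Proof.* Passing to subsequences, we may assume that $\mathsf e\to0$ or that $\mathsf e\ge c$. Put $U=(f_W(x)-\mathbb E[f_W(x)|\mathcal G,x])/\sqrt\Delta$.

**Case $\mathsf e\to0$.** Given $(\mathcal G,x)$, the information in $y$ equals $\frac12\mathbb EU^2-\mathrm{KL}(U+z\,\|\,z)$. We claim that for any centered $U$,
$$\mathrm{KL}(U+z\,\|\,z)\le3\,\mathbb E\min(U^2,U^4).\tag{12}$$
Let $\pi=\mathbb P(|U|\le1)$ and $\alpha=\mathbb E[U^2;|U|>1]$. If $\pi<1/2$, the divergence is at most $\mathbb EU^2/2\le\alpha$.

Otherwise, split the mixture at $|U|=1$ and use convexity. The large part contributes at most $\alpha/2$. For independent copies $U_1,U_2$ of the small part, its $\chi^2$ divergence is
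$$\mathbb E\exp(U_1U_2)-1\le(\mathbb EU_1)^2+\mathbb EU_1^4 .$$
Centering gives $(\mathbb EU_1)^2\le\alpha/\pi^2$. This proves (12).

The function $\min(x^2,x^4)$ is within a factor two of a convex function. By Jensen's inequality and Lemma 9(b), for every $A$,
$$\Gamma\le C\,\mathbb E\min(u^2,u^4)\le CA^2\,\mathbb E\|u\|^4+C\tau(A)\,\mathbb E\|u\|^2 .$$
By (9),
$$\|u\|^2\le C\sum_iv_i^2|w_i-w_i'|^2+\mu_1^2|(W-W')^\top v|^2.$$
Apply (F3) to the side channel and to the degree-one part of $\mathrm{WN}_t$. The $i$-th term has $L^2$ norm at most $C_\eta\min(v_i^2,d/n)$, and the last term at most $C_\eta d/n$. Thus $\mathbb E\|u\|^4\le C_\eta\mathsf e^2$. Letting $A\to\infty$ slowly gives $\Gamma=o(\mathsf e)$.

**Case $\mathsf e\ge c$.** We first show that $D=\|u\|^2$ concentrates for most $t$. Put $a=\sqrt t$ within this proof, and let
$$\psi(a)=\ln\int\frac{p(\mathcal G|W')}{p(\mathcal G|W)}\,dW',$$
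where $dW'$ is the prior. By rotation invariance, $\mathbb E[\psi|W]=-I(m,t)$.

Removing one sample changes $\psi$ by $\ln p(y|x,\text{rest})+z^2/2+\text{const}$. This has bounded second moment: the predictive density is bounded above, and $\mathbb Ey^2\le C$ gives
$$\mathbb P\big(\ln p(y|x,\text{rest})<-s\big)\le C\exp(-s/2).$$
The squared gradient of $\psi$ in the remaining Gaussian noises is $O(n)$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}\psi\le Cn$.

Let $B=\langle Z,f_{W'}-f_W\rangle$ and $X=B-aD$. With posterior moments taken over $W'$,
$$\psi'=\mathbb E_{\rm post}X,\qquad\psi''=\operatorname{Var}_{\rm post}X-\mathbb E_{\rm post}D\ge-C,\qquad\mathbb E\psi'=-a\varepsilon .$$
So $\mathbb E\operatorname{Var}_{\rm post}X=\varepsilon-a\,\partial_a\varepsilon$. Its average over $a\in[\sqrt{\eta n},\sqrt{Cn}]$ is $O(1)$. Comparing $\psi'$ with its forward difference of step $w=n^{1/4}$ gives
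$$\mathbb E|\psi'-\mathbb E\psi'|\le C\sqrt n/w+Cw+2a\big[\varepsilon(m,a^2)-\varepsilon(m,(a+w)^2)\big],$$
whose average is $O(n^{1/4})$.

Exchanging $W$ and $W'$ turns $B$ into $aD-B$. Hence $\mathbb E[X|D]=-aD/2$, and
$$\tfrac a2\,\mathbb E|D-2\varepsilon|\le\mathbb E|X-\mathbb EX|.$$
The average of $\mathbb E|D-2\varepsilon|$ is therefore $O_\eta(n^{-1/4})$. Since $\Gamma$ is bounded, it remains to prove $\Gamma\to0$ along any sequence for which $\mathbb E|D-2\varepsilon|\to0$ and $\varepsilon\to\varepsilon_\infty>0$.

Take finitely many replicas $W^j$, and fixed numbers $\xi_j$, not all zero, with sum zero. The function $F=\sum_j\xi_jf_{W^j}$ satisfies $\|F\|^2\to\varepsilon_\infty\sum_j\xi_j^2$ in probability. By (F3) and (9), its linear part and the at most $\sqrt{n/d}$ features with $v_i^2>\sqrt{d/n}$ contribute $o(1)$ in mean square.

In the other features, approximate $\sigma(x)-\mu_1x$ by a centered smooth function with bounded first and second derivatives. Orthonormality makes the resulting $L^2$ error uniformly small. The approximation of $F$ has bounded gradient, and its Hessian has operator norm $O((d/n)^{1/4})$.

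Chatterjee's inequality [23, Theorem 2.2] bounds the total variation distance between a $C^2$ function $F(x)$ with finite fourth moment and the Gaussian of the same mean and variance by
$$2\sqrt5\,\big(\mathbb E|\nabla F|^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|_{\rm op}^4\big)^{1/4}/\operatorname{Var}F .$$
Apply it to the approximation, given the replicas. It follows that $F(x)\Rightarrow\mathcal N(0,\varepsilon_\infty\sum_j\xi_j^2)$.

The average of $N$ further replicas approximates the posterior mean with mean squared error $\varepsilon/N$. Hence two conditionally independent copies of $U$ converge jointly to independent $\mathcal N(0,\varepsilon_\infty/\Delta)$ variables. Consequently, the characteristic function of $U$ given $(\mathcal G,x)$ converges in $L^2$ to the Gaussian one.

Weak lower semicontinuity of mutual information and Fatou's lemma give
$$\liminf I(W;y|x,\mathcal G)\ge\tfrac12\ln(1+\varepsilon_\infty/\Delta).$$
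Thus $\Gamma\to0$. ∎

**Proof of Proposition 5(a).** Let $t_0$ be uniform on $[\eta n,2\eta n]$. For $j=0,\dots,n-1$, put $m_j=n-1-j$ and $t_{j+1}=t_j+\vartheta_j$.

First take $\vartheta_j=\vartheta\in\Theta$ constant. By (F1) and (5),
$$I(m_j+1,t_j)-I(m_j,t_{j+1})\le\Lambda(\vartheta)+\tfrac\vartheta2\big[\varepsilon(m_j,t_j)-\varepsilon(m_j,t_{j+1})\big].$$
By monotonicity, the last term has mean $O_\eta(1/n)$. Summing and using (P) gives
$$I(\mathcal D_n,\mathrm{Lin}(h))\le J(n\vartheta)+n\Lambda(\vartheta)+(C\eta+o(1))\kappa d.$$

Next take $\vartheta_j=1/(\Delta+\varepsilon(m_j,t_j))\in\Theta$. The equality case of (5) gives
$$I(m_j+1,t_j)-I(m_j,t_{j+1})\ge\Lambda(\vartheta_j)-\Gamma(m_j,t_j).$$
Since $\varepsilon(m,\cdot)$ is nonincreasing, $t_j-t_0$ is a nondecreasing function of $t_0$. So $t_j$ has density at most $1/(\eta n)$, and Lemma 11 gives $\sum_j\mathbb E\Gamma(m_j,t_j)=o(\kappa d)$.

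Sum over $j$, apply Jensen's inequality to $\Lambda$, and use (P). This gives the matching lower bound. Let $\eta\to0$. ∎

**Proof of Proposition 5(b).** Take $h=0$ and $\mathcal P=(\mathrm{WN}_{2\eta n},\mathrm{Side}_{\eta n})$. We first show that $\mathcal P$ hardly improves prediction. The chain rule gives
$$I(\mathcal P|\mathcal D_m)-I(\mathcal P|\mathcal D_{m+1})=I(\mathcal P;y|x,\mathcal D_m).$$
By (P), there is $m_0\in[(1-\delta)n,n]$ for which this quantity is at most $(C\eta/\delta+o(1))\mathsf e$.

Let $W'$ be a replica given $\mathcal D_{m_0}$ only. Let $\chi$ be truncation to $[-A,A]$, and put $\bar\chi(s)=\mathbb E\chi(s+\sqrt\Delta z)$. Since $\bar\chi$ is odd, $\mathbb E[\bar\chi(u(x))|\mathcal D_{m_0},x]=0$. Apply Pinsker's inequality to the test function $y\mapsto\mathbb E_{W'}\chi(y-f_{W'}(x))$. It gives
$$\mathbb E\Big(\mathbb E[\bar\chi(u(x))|\mathcal D_{m_0},\mathcal P,x]\Big)^2\le2A^2I(\mathcal P;y|x,\mathcal D_{m_0}).$$
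Moreover,
$$|\bar\chi(s)-s|\le|s|\big(\mathbb P(\sqrt\Delta|z|>A/2)+\mathbf 1\{|s|>A/2\}\big).$$
By Lemma 9(b) and $\|u\|\le C$, the mean square of $\bar\chi(u)-u$ is at most $\tau'(A)\mathsf e$, where $\tau'(A)\to0$.

The quantity $\mathbb E[u|\mathcal D_{m_0},\mathcal P]$ is the change in the Bayes predictor caused by $\mathcal P$. Therefore
$$\varepsilon_{m_0}-\varepsilon(m_0,2\eta n)\le C\big(A^2\eta/\delta+\tau'(A)+o(1)\big)\mathsf e .$$
For $m\le(1-\delta)n$ and $t\le2\eta n$, monotonicity gives the same upper bound on $\varepsilon_n-\varepsilon(m,t)$. Finally,
$$I(\mathcal D_{m+1})-I(\mathcal D_m)\ge I(m+1,t)-I(m,t)=\tfrac12\ln(1+\varepsilon(m,t)/\Delta)-\Gamma(m,t).$$
Average over $t\in[\eta n,2\eta n]$ and use Lemma 11. Then let $\eta\to0$, and afterwards $A\to\infty$. ∎

## Appendix E. The white-noise formula

### E.1 A low-entropy description of the overlaps

Fix $\eta>0$. Consider any experiment together with $\mathrm{Side}_s$, where $s$ is known and uniform on $[\eta n,2\eta n]$. Expectations include $s$. Let $M$ be the posterior mean of $W$, and let $P=MM^\top$. Then $P$ is the posterior mean of $Q$, and $0\preceq P\preceq I$.

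**Lemma 12.** *Under (A) or (B), there is a function $L$ of $P$, taking at most $\exp(o(\kappa d))$ values, such that $\hat P=\mathbb E[P|L,s]$ satisfies*
$$\sum_{\ell\ge2}c_\ell\,\mathbb E\big[D_\ell(Q)-D_\ell(\hat P)\big]=o(\mathsf e).\tag{13}$$
*Moreover,*
$$\sum_iv_i^2\,\mathbb E\big[g(Q_{ii})-g(P_{ii})\big]=o(\mathsf e).\tag{14}$$
*Both estimates are uniform in the experiment, and locally uniform in $\eta$.*

*Proof.* We have $\mathbb Eb(Q)=\mathbb Eb(P)=\mathbb Eb(\hat P)=O(\mathsf e)$. By (9) and $\sum_\ell\ell c_\ell<\infty$, it suffices to treat each fixed degree $\ell$.

In case (A), put $K=k$ and $\nu=3$. In case (B), put $\nu=2$. In the latter case, Cauchy–Schwarz and (9) give
$$\sum_{j>K,\ i\ne j}v_iv_jX_{ij}^2\le\Big(2b(X)\sum_{j>K}v_j^2\Big)^{1/2},$$
so the entries outside the top $K\times K$ block contribute $o(\mathsf e)$. From now on $i,j\le K$.

Call a random matrix $X$ *negligible* if
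$$\sum_iv_i^2\,\mathbb EX_{ii}^2+\sum_{i\ne j}v_iv_j\,\mathbb E|X_{ij}|^\nu=o(\mathsf e).$$
It suffices to show that $Q-P$ and $P-\hat P$ are negligible. Indeed, expand $Q_{ij}^\ell$ around $\hat P_{ij}$, or around $P_{ii}$ for (14). The linear term has mean zero. The remainder at $x$ around $y$ is at most $C_\ell(x-y)^2$. For $\ell\ge3$ it is at most $C_\ell(x-y)^2(|x|+|y|)$, and Hölder's inequality with (9) handles the off-diagonal terms in case (A).

*The matrix $Q-P$.* Write
$$Q-P=U+M(W'-M)^\top,\qquad U=(W-M)W'^\top.$$
The second term is a conditional expectation of a matrix distributed as $U^\top$. So it suffices to treat $U$.

Let $M^+$ be the posterior mean after an additional $\mathrm{Side}_{s'}$, where $s'/n\to0$ sufficiently slowly. The quantity $\operatorname{mmse}(VW)$ is monotone in $s$ and is $O(\mathsf e)$. Averaging over $s$ therefore gives
$$\mathbb E\|V(M^+-M)\|_F^2=O(\mathsf e\,s'/n)=o(\mathsf e).\tag{15}$$

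Put $U^+=(W-M^+)W'^\top$. Apply (F3) to the additional channel, with a new replica $W''$. Both noises $Z,Z''$ are standard Gaussian and independent of $W'$, and $\sqrt{s'}v_iU^+_{ij}$ is a conditional expectation of $(z_i''-z_i)\cdot w_j'$. Hence
$$v_i^2\,\mathbb E(U^+_{ij})^2\le4/s',\qquad v_i^2\,\mathbb E\max_j(U^+_{ij})^2\le C\ln(2k)/s'.$$
Since $K/s'=o(\mathsf e)$, the first bound and (15) settle the diagonal terms.

In case (B), the first bound sums over the block to $4K^2/s'=o(\mathsf e)$. In case (A), use
$$\sum_j|U^+_{ij}|^3\le\delta|w_i-m_i^+|^2+8\delta^{-2}\max_j(U^+_{ij})^2,$$
together with $k\ln(2k)/s'=o(\mathsf e)$, and let $\delta\to0$. In both cases, with (15),
$$\sum_{ij}v_i^2\,\mathbb E|U_{ij}|^\nu=o(\mathsf e).$$
On the other hand, $\mathbb EU_{ij}^2\le\mathbb EQ_{ij}^2$. So (9) gives $\sum_{i\ne j}v_j^2\,\mathbb E|U_{ij}|^\nu=O(\mathsf e)$. Cauchy–Schwarz now shows that $U$ is negligible.

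*The matrix $P-\hat P$.* In case (A), let $L$ round each entry of $P$ toward zero to a multiple of $\delta/2$. Since $\|P\|_F^2\le k$, at most $4k/\delta^2$ entries survive. So $L$ has $\exp(O_\delta(k\ln2k))$ values. Also $|P_{ij}-\hat P_{ij}|\le\delta$, which gives
$$(P_{ii}-\hat P_{ii})^2\le\delta(2-P_{ii}-\hat P_{ii}),\qquad|P_{ij}-\hat P_{ij}|^3\le2\delta(P_{ij}^2+\hat P_{ij}^2).$$
By (9), the weighted sums have mean $O(\delta\mathsf e)$.

In case (B), partition the possible top blocks into $(C/\delta)^{K^2}$ cells of operator-norm diameter at most $\delta$, and let $L$ be the cell. Restrict all matrices to this block. Then $X=P-\hat P=(I-\hat P)-(I-P)$ satisfies
$$\sum_{ij}v_iv_jX_{ij}^2=\operatorname{tr}(XVXV)\le\delta\big(b(P)+b(\hat P)\big).$$
In both cases, let $\delta\to0$ slowly. ∎

### E.2 Proof of Proposition 6

**Reductions.** By (F1) and (11), the degree-one part of $\mathrm{WN}_t$ adds at most
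$$\tfrac d2\ln(1+C\kappa/\eta)=o(\kappa d)$$
to an experiment containing $\mathrm{Side}_{\eta n}$. By (P), we may therefore assume $\mu_1=0$.

We may also truncate $\sigma$ at a degree $N_d\ge\ell_0$ with $t\sum_{\ell>N_d}c_\ell\le1$. This changes $J$ and $\mathcal J$ by at most one, and all our bounds are uniform in the truncation. The channels are now finite-dimensional.

**Upper bound.** For $\xi\in\{\pm1\}^k$, replacing $f_W$ by $f_{\operatorname{diag}(\xi)W}$ leaves $J(t)$ unchanged. By (F2), the information can only increase if we replace $f_W$ by
$$\bar F=\big(2^{-k/2}f_{\operatorname{diag}(\xi)W}\big)_\xi .$$
Averaging over $\xi$ removes the odd powers of the off-diagonal overlaps, and the even powers are nonnegative. With (14), this gives
$$\operatorname{mmse}(\bar F)\le\sum_iv_i^2\,\mathbb E[g(1)-g(P_{ii})]+o(\mathsf e).$$

Fix $q$. For $0\le t'\le t$, observe $\bar F$ at SNR $t-t'$, together with $\mathrm{Lin}(r(t'))$, where
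$$r_i(t')=h_i+\big(s+t'g'(q_i)\big)v_i^2/d$$
and $s$ is as in Lemma 12. By (F1) and convexity of $g$ on $[0,1]$, the information $I(t')$ of this experiment satisfies
$$
-2\frac{dI}{dt'}=\operatorname{mmse}(\bar F)-\sum_iv_i^2g'(q_i)\,\mathbb E(1-P_{ii})\le\mathcal E(q)-\sum_iv_i^2g'(q_i)(1-q_i)+o(\mathsf e).
$$
Integrate, and use $\Psi(r)\le S(q)+r\cdot(1-q)$ at the endpoint. By (7), minimizing over $q$ gives
$$J(t)\le\mathcal J(t+C\eta n)+o(\kappa d).$$
Apply this at $t-C\eta n$, use (P), and let $\eta\to0$. We obtain $J(t)\le\mathcal J(t)+o(\kappa d)$.

**Lower bound.** Write the experiment $(\mathrm{WN}_t,\mathrm{Lin}(h),\mathrm{Side}_s)$ as $F(W)+Z$. For a $k\times k$ matrix $R\succeq0$, let $\mathcal I(\theta,R)$ be the information in the signal
$$F_{\theta,R}(W)=\big(\sqrt\theta F(W),\ (dR)^{1/2}W\big)$$
observed in standard Gaussian noise. Let $\mathfrak m(\theta)=\operatorname{mmse}(F|\sqrt\theta F+Z)$, which is $O_\eta(\kappa d)$ for $\theta\ge1$. By invariance of the prior under $O(k)$, we have $\mathcal I(0,R)=\frac d2\Psi(R)$, where $\Psi$ is evaluated at the eigenvalues.

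Take $\theta\in[1,1+\eta]$ and a small $\alpha>0$. Facts (F2) and (F1) give
$$
\begin{aligned}
\mathcal I(\theta,\alpha R)&\ge(1-\alpha)\,\mathcal I\big(\tfrac\theta{1-\alpha},0\big)+\alpha\,\mathcal I(0,R)\\
&\ge(1-\alpha)\,\mathcal I(\theta,0)+\tfrac\alpha2\,\mathfrak m\big(\tfrac\theta{1-\alpha}\big)+\tfrac{\alpha d}2\Psi(R).
\end{aligned}\tag{16}
$$

*Step 1: $R$ may depend on $L$.* Apply Lemma 12 to $\sqrt\theta F+Z$. Let $N=o(\kappa d)$ be the logarithm of the number of values of $L$. Fix $s,\theta$ and any function $R=R(L)$. Put
$$T=d\,\mathbb E\operatorname{tr}R(I-\hat P)=d\,\mathbb E\operatorname{tr}R(I-P).$$
We claim that
$$
\mathbb E\,\mathcal I(\theta,\alpha R(L))\le\mathcal I(\theta,0)+\tfrac\alpha2T+\sqrt{2N\big(\theta\mathfrak m(\theta)+\alpha T\big)}.\tag{17}
$$

Let $Z$ now denote all the noise, and consider the information density
$$\imath_R(W,Z)=-\ln\int\exp\big(\langle Z,E\rangle-\tfrac12|E|^2\big)\,dW',\qquad E=F_{\theta,\alpha R}(W')-F_{\theta,\alpha R}(W).$$
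It is concave in $Z$, and its gradient is the signal minus its posterior mean. For fixed $R$, rotation invariance gives $\mathbb E_Z\imath_R(W,Z)=\mathcal I(\theta,\alpha R)$ for every $W$.

The law of $Z$ given $(W,L)$ has mean relative entropy at most $N$ from the standard Gaussian. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [22] provides a standard Gaussian $Z^*$, independent of $(W,L)$, with $\mathbb E|Z^*-Z|^2\le2N$. By concavity,
$$
\mathbb E\,\mathcal I(\theta,\alpha R(L))=\mathbb E\,\imath_{R(L)}(W,Z^*)\le\mathbb E\,\imath_{R(L)}(W,Z)+\sqrt{2N\,\mathbb E|\nabla\imath_{R(L)}(W,Z)|^2}.
$$
The message $L$ is a function of the first observation. Hence $\imath_{R(L)}(W,Z)$ is the information density of the two-stage experiment in which $R$ is chosen after that observation. By (F1), its mean is at most $\mathcal I(\theta,0)+\alpha T/2$. Its mean squared gradient is a Bayes error, and is at most $\theta\mathfrak m(\theta)+\alpha T$. This proves (17).

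*Step 2: optimize over $R$.* Combine (16) and (17), using $\sqrt{2N\alpha T}\le\alpha^2T/2+N/\alpha$. Let $\alpha\to0$ so slowly that $N/\alpha^2=o(\kappa d)$.

Average over $s$ and over $\theta\in[1,1+\eta]$. Since $\mathfrak m$ is monotone, we may then replace $\mathfrak m(\theta/(1-\alpha))$ by $\mathfrak m(\theta)$ at cost $o(\kappa d)$. We obtain
$$
2\,\mathbb E\mathcal I(\theta,0)\ge\mathbb E\mathfrak m(\theta)+d\,\mathbb E\big[\Psi(R)-(1+\alpha)\operatorname{tr}R(I-\hat P)\big]-o(\kappa d),\tag{18}
$$
with a remainder independent of the choice of $R$.

Write $\hat P=O\operatorname{diag}(\hat q)O^\top$ and take $R=O\operatorname{diag}(r)O^\top$. Since $\partial_j\Psi\le1$, the supremum over $r$ of the bracket in (18) is $S(q')$, where
$$q_j'=\big(1-(1+\alpha)(1-\hat q_j)\big)_+ .$$

*Step 3: reduce to eigenvalues.* Let $\mathsf T=\sum_iv_ie_i^{\otimes\ell}$, where $(e_i)$ is the standard basis of $\mathbb R^k$. Apply the arithmetic–geometric mean inequality to the $\ell$ commuting positive operators $I\otimes\dots\otimes\hat P\otimes\dots\otimes I$. For $\ell\ge2$ it gives
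$$
\sum_{ij}v_iv_j(\hat P_{ij})^\ell=\langle\mathsf T,\hat P^{\otimes\ell}\mathsf T\rangle\le\langle\mathsf T,(\hat P^\ell\otimes I\otimes\dots\otimes I)\mathsf T\rangle=\operatorname{tr}(V^2\hat P^\ell).
$$
With (13), this yields
$$
\mathbb E\mathfrak m(\theta)\ge\mathbb E\sum_{ij}O_{ij}^2\big[tv_i^2(g(1)-g(\hat q_j))+dh_i(1-\hat q_j)\big]-o(\kappa d).
$$
The matrix $(O_{ij}^2)$ is doubly stochastic. By Birkhoff's theorem, after reordering $\hat q$ the sum is at least $t\mathcal E(\hat q)+d\,h\cdot(1-\hat q)$. Reordering does not affect $S$, which is symmetric.

By convexity of $g$, replacing $\hat q$ by $q'$ multiplies this expression by at most $1+\alpha$. Since $\alpha\mathfrak m=o(\kappa d)$, inequality (18) gives
$$\mathbb E\mathcal I(\theta,0)\ge\mathcal J(t)-o(\kappa d).$$
By (P), the left side is at most $J(t)+(C\eta+o(1))\kappa d$. Let $\eta\to0$. ∎

## Appendix F. The refinement regime

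We prove Proposition 8. Put $c_*=\sum_{\ell\ge3}\ell c_\ell>0$ and
$$F(W)=\big(\mu_1W^\top v,\ \sqrt{c_2}\,W^\top VW,\ \sqrt{c_*}\,VW\big).$$
We use the fact that a standard Gaussian matrix of size at most $d\times d$ has operator norm $O(\sqrt d)$ in every fixed moment.

**Replacing $f_W$ by $F(W)$.** We have
$$\tfrac12\|u\|^2-\tfrac12|F(W)-F(W')|^2=\sum_{\ell\ge3}c_\ell\big[D_\ell(Q)-\ell\,b(Q)\big].$$
Each bracket is bounded in absolute value by $C\ell\,b(Q)$, and also by $C_\ell\|W-W'\|_{\rm op}\,b(Q)$.

In any experiment containing $\mathrm{Side}_{\eta n}$, (F3) gives, in $L^2$,
$$\|W-W'\|_{\rm op}=O_\eta\big(\sqrt{d/(nv_k^2)}\big)=o(1),\qquad b(Q)=O_\eta(\mathsf e).$$
So the Bayes errors for $f_W$ and for $F(W)$ differ by $o(\mathsf e)$. Interpolate their SNRs linearly, and then remove the side channel. For $F$, the removal costs at most $\eta n\,\mathsf e(c_*t)=O(\eta kd)$. We obtain
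$$J(t)=I(\sqrt tF+Z)+o(kd).$$
By (F1), it remains to show that $G=\sqrt tF$ satisfies
$$\operatorname{mmse}(G|G+Z)=p+o(kd).\tag{19}$$

Let $E=G(W')-G(W)=Z-Z'$. By exchangeability, the left side of (19) equals $\mathbb E\langle Z,E\rangle$. Each of the three blocks of $E$ has operator norm $O(\sqrt d)$ in every moment. Let $\Pi$ be the orthogonal projection onto the tangent space of the image of $G$ at $G(W)$.

**Tangential part.** The map $G$ is equivariant under $O(d)$. Complete the rows of $W$ to an orthonormal basis. The tangent space consists of the vectors $A\cdot G(W)$, where the dot denotes the infinitesimal action and
$$A\in\operatorname{span}\{w_iw_j^\top-w_jw_i^\top:\ i\le k,\ i<j\le d\}.$$
This span has dimension $p$. The third block gives $|A\cdot G(W)|\ge c\sqrt t\,v_k\|A\|_F$.

Let $B=\mathbb E[E|W]$. Gaussian integration by parts and equivariance of the posterior mean show that $\mathbb E[\langle\Pi Z,E\rangle|W]$ is the trace of the map
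$$A\cdot G(W)\longmapsto A\cdot G(W)+\Pi(A\cdot B).$$
The blocks of $B$ have operator norm $O(\sqrt d)$, so
$$|A\cdot B|\le C\sqrt d\,\|A\|_F=o(1)\,|A\cdot G(W)|.$$
The trace is therefore $p(1+o(1))$.

**Normal part.** Put $X=W'-W$ and $N=-\frac12XX^\top W$. Since $XW^\top+WX^\top=-XX^\top$, the matrix $X-N$ is tangent at $W$. Hence $E$ differs from a tangent vector by
$$\varrho=dG_W(N)+\big(0,\ \sqrt{tc_2}\,X^\top VX,\ 0\big).$$
In every moment, $\sqrt t\,\|VX\|_{\rm op}$ and $\sqrt t\,|\mu_1X^\top v|$ are $O(\sqrt d)$, while $\|X\|_{\rm op}=o(1)$. So each block of $\varrho$ has operator norm $o(\sqrt d)$ in every moment. Each block also has rank at most $3k$. Taking operator norms blockwise,
$$
\big|\mathbb E\langle Z-\Pi Z,E\rangle\big|=\big|\mathbb E\langle Z-\Pi Z,\varrho\rangle\big|\le C\,\mathbb E\Big[\big(k\|Z\|_{\rm op}+\sqrt k\,|\Pi Z|\big)\|\varrho\|_{\rm op}\Big]=o(kd).
$$
This proves (19), and with it Proposition 8. ∎
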